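# Tucker Tensor Train Taylor Series from a Nearly Linear Number of Solves

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of a high-order Taylor surrogate for an implicit simulator is usually measured in linearized solves. A Jacobian can be compressed to rank $r$ with $O(r)$ solves, whereas the known construction for higher derivatives uses order $r^2$. We show that a nearly linear number suffices at every fixed order $k$. A derivative tensor with Tucker tensor train ranks at most $r$ is recovered exactly, with probability one, from fewer than $2^{k+1}r(1+\ln r)^{k-1}$ solves. For an arbitrary derivative tensor, $O(r^{1+\varepsilon})$ solves give a rank-$r$ approximation within a constant factor of the best one, and $r\operatorname{polylog}r$ solves give a polylogarithmic factor. The bounds are independent of the discretization and require no spectral decay, incoherence, or compressibility of the state. At least $r$ solves are necessary. For methods that see only probes of the tensor, we prove that the optimal exponent is two for every $k\ge2$. The proofs combine stationarity of the Lagrangian with a random sketch supported on a hyperbolic cross.

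## 1 Introduction

Many methods for large-scale inverse problems and uncertainty quantification rest on one fact. The Jacobian of a map defined by a partial differential equation can be compressed to rank $r$, with nearly the best possible error, using $O(r)$ solves of the linearized equation and its adjoint. The count does not grow under mesh refinement. This follows from the theory of the randomized singular value decomposition (Halko et al., 2011).

This paper extends that fact to derivatives of any fixed order. The starting point is the Tucker tensor train Taylor series (T4S) of Alger et al. (2026), which stores each derivative tensor as a Tucker tensor train (T3). Those authors prove that accurate trains exist when the input covariance decays. They fit trains to random probes, meaning contractions with vectors in all modes but one, and observe errors close to those of the dense T3-SVD algorithm. They leave recovery from finitely many probes and guarantees for the fitting open. The earlier construction of Alger et al. (2020) uses $O(k^22^kr^2)$ solves.

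Quadratic cost appears hard to avoid, since a core holds $r^3$ numbers and a probe reveals about $r$ of them. We prove that it is unavoidable for every method based on probes. However, a solve produces a whole incremental state or adjoint, and forming a probe discards most of that vector. We show that keeping these vectors lowers the exponent from two to one.

The argument has three parts. First, split the modes of the tensor into two groups, and call this a *cut*. A tensor entry can be evaluated from the incremental variables of just one side of each cut. A large array of entries is therefore cheap if every cut has a small side. Second, a derivative tensor with small train ranks has small rank across every cut, by symmetry. Third, we construct a sketch that shrinks one side of a cut without enlarging any mode. The cuts can then be treated in turn, and no step undoes an earlier one.

The first part is a form of Wigner's $2n+1$ rule. Related elimination rules are used in molecular response theory (Kristensen et al., 2008), and the same stationarity underlies adjoint error correction (Pierce and Giles, 2000) and two-sided moment matching (Benner and Breiten, 2015). These methods compute prescribed derivatives, or rely on good approximations of the state and adjoint. Our bounds involve only the derivative tensor of the output.

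Randomized tensor train algorithms commonly use Khatri–Rao or tensor train sketches (Kressner et al., 2023; Camaño et al., 2025; Cazeaux et al., 2026; Beretta and Musco, 2026). These do not provide the third part. With $r$ unrelated rank-one test vectors on each side of one cut, a crossing cut sees $r^2$ combinations on both of its sides. Our sketch adapts the telescoping sum of Smolyak (1963) and of multi-index Monte Carlo (Haji-Ali et al., 2016).

### 1.1 Contributions

**Exact recovery.** A $k$th derivative of rank at most $r$ is determined, by explicit linear algebra, from fewer than $2^{k+1}r(1+\ln r)^{k-1}$ solves (Theorem 5).

**Quasi-optimal approximation.** For every smooth implicit map, a polynomial-time algorithm computes a quasi-optimal rank-$r$ train from $O(r^{1+\varepsilon})$ solves (Theorem 8). All directions are drawn in advance, and no nonconvex optimization is needed.

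**A finite-probe guarantee.** The same output can be computed from $O(r^{2+\varepsilon})$ directionally symmetric probes, with no other access to the simulator (Theorem 8).

**Optimality of both exponents.** Even adaptive methods need $r$ solves, and for $k\ge2$ methods based on probes need $(r-2)^2/8$ probes (Theorem 10).

## 2 Problem setting

> **Derivative compression problem.** Given an implicit map $f$, an order $k$, and a rank $r$, compute a rank-$r$ Tucker tensor train whose distance from $D^kf(0)$ is comparable to the smallest possible, using as few linearized solves as possible.

### 2.1 Setting

We work with an arbitrary discretization. Let

$$f(x)=Q(\theta,u(\theta)),\qquad \theta=\theta_0+Cx,\qquad R(\theta,u(\theta))=0,$$

where $x\in\mathbb R^N$, $f(x)\in\mathbb R^M$, and $u\in\mathbb R^{N_u}$. The functions $Q$ and $R$ are smooth. The state $u_0=u(\theta_0)$ is known from one nonlinear solve, and $A=\partial_uR(\theta_0,u_0)$ is invertible.

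The target $T=D^kf(0)$ is an array with $d=k+1$ modes. It is symmetric in the first $k$, and the last is the output mode. We say that an array has *rank at most $r$* if all its Tucker and tensor train ranks are at most $r$. The norm $\|\cdot\|$ is always the Hilbert–Schmidt norm, which dominates the induced norm. Set

$$e_r(T)=\inf\{\|T-S\|: S\text{ has rank at most }r\}.$$

### 2.2 Solves, assemblies, and probes

A *solve* applies $A^{-1}$ or $A^{-T}$ to a vector. An *assembly* contracts a partial derivative of $R$ or $Q$ at the expansion point, other than $A$ itself, with vectors in all but one mode. We absorb $C$ into these derivatives. Algorithms access $A$ only through solves. Operation counts refer to real arithmetic, with Gaussian sampling and matrix SVDs available at their usual cost.

A *probe* contracts $T$ with vectors in all but one mode. It is *directionally symmetric* if the vectors in the input modes coincide.

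## 3 Preliminaries

A *cut* is a partition of $[d]=\{1,\dots,d\}$ into two nonempty sides $\alpha$ and $\alpha^c$. There are $h=2^k-1$ cuts. The *chain cuts* are those with $\alpha=\{1,\dots,s\}$, and their ranks are the tensor train ranks. Each cut arranges an array $Y$ as a matrix. Define

$$\tau(Y)^2=\sum_{\text{cuts}}\ \sum_{i>r}\sigma_i^2,$$

where $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of that matrix. A *modewise map* is a Kronecker product $G=G_1\otimes\cdots\otimes G_d$.

**Lemma 1 (Tails across all cuts).** *We have $\tau(T)\le\sqrt h\,e_r(T)$. If $Y$ is fixed and $G$ is a random modewise map with $\mathbb E\,G^TG=I$, then $\mathbb E\,\tau(GY)^2\le\tau(Y)^2$.*

*Proof.* Permuting the input modes turns any cut into a chain cut and leaves $T$ unchanged. This proves the first claim. For the second, fix a cut and write $Y=Y_r+E$, where $Y_r$ is a best rank-$r$ matrix approximation. Then $GY_r$ has rank at most $r$ across that cut, and $\mathbb E\|GE\|^2=\|E\|^2$. Sum over the cuts. ∎

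We use two standard results.

**T3-SVD.** Rounding an array $Y$ to rank $r$ by successive truncated SVDs has error at most $\sqrt{2k+1}\,e_r(Y)$. Indeed, the $2k+1$ truncation errors are orthogonal, and each is at most $e_r(Y)$. If $Y$ is given as a tensor train, the cost is linear in the mode sizes and polynomial in its ranks (Oseledets, 2011; Grasedyck, 2010; Alger et al., 2026, Appendix A).

**Matrix Chernoff bound** (Tropp, 2012, Theorem 1.1). Let $X_1,\dots,X_m$ be independent symmetric matrices of size at most $r$, with $0\preceq X_i\preceq I$ and $\mathbb EX_i\succeq I/2$. Then $m^{-1}\sum_iX_i\succeq I/4$ with probability at least $1-re^{-m/16}$.

## 4 Derivative entries from shared solves

### 4.1 Incremental variables

Fix $x_1,\dots,x_k\in\mathbb R^N$ and $x_d\in\mathbb R^M$. For $t\in\mathbb R^d$ and $z=(u,v)$, define the Lagrangian

$$\mathcal L(t,z)=t_d\,x_d^TQ(\theta(t),u)+v^TR(\theta(t),u),\qquad \theta(t)=\theta_0+C\sum_{i=1}^kt_ix_i.$$

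The condition $\partial_z\mathcal L=0$ consists of the state and adjoint equations

$$R=0,\qquad (\partial_uR)^Tv+t_d(\partial_uQ)^Tx_d=0.$$

These have a smooth solution $z(t)$ with $z(0)=(u_0,0)$. Its state component is independent of $t_d$, and its adjoint component is linear in $t_d$.

Write $\partial_\alpha=\prod_{i\in\alpha}\partial/\partial t_i$. For nonempty $\alpha$, the *incremental variable* is $z_\alpha=\partial_\alpha z(0)$. It depends only on the vectors $x_i$ with $i\in\alpha$. Differentiating the two equations gives

$$z_\alpha=\begin{cases}(A^{-1}b_\alpha,\,0),&d\notin\alpha,\\ (0,\,A^{-T}b_\alpha),&d\in\alpha,\end{cases}$$

where $b_\alpha$ is a sum of $O_k(1)$ assemblies whose incremental arguments are $z_\beta$ with $\beta\subsetneq\alpha$. Thus each incremental variable costs one solve once its predecessors are known.

### 4.2 One side of each cut suffices

**Lemma 2 (Elimination).** *Let $\mathcal F$ be a family of nonempty proper subsets of $[d]$. Suppose it contains a side of every cut and all nonempty subsets of its members. Then*

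$$T(x_1,\dots,x_d)=\sum_{\beta\subset[d]}\ \sum_{\{\alpha_1,\dots,\alpha_p\}}(\partial_\beta\partial_z^p\mathcal L)(0,z(0))\,[z_{\alpha_1},\dots,z_{\alpha_p}],\tag{1}$$

*where the inner sum runs over partitions of $[d]\setminus\beta$ into members of $\mathcal F$.*

*Proof.* Since $\mathcal L(t,z(t))=t_d\,x_d^Tf(\sum_{i\le k}t_ix_i)$, the left side of (1) is the derivative $\partial_{[d]}$ of this function at zero. Put $t^\alpha=\prod_{i\in\alpha}t_i$ and

$$w(t)=\sum_{\alpha\ne\emptyset,\ \alpha\notin\mathcal F}t^\alpha z_\alpha.$$

Any two sets $\alpha,\alpha'$ in this sum intersect. Otherwise $\alpha'\subset\alpha^c\in\mathcal F$, which would give $\alpha'\in\mathcal F$.

By stationarity and Taylor's formula,

$$\mathcal L(t,z(t)-w(t))-\mathcal L(t,z(t))=\int_0^1(1-s)\,\partial_z^2\mathcal L(t,z(t)-sw(t))[w(t),w(t)]\,ds.$$

The right side is a sum of smooth functions multiplied by $t^\alpha t^{\alpha'}$. Each such monomial contains some $t_i^2$, so the derivative $\partial_{[d]}$ of the right side vanishes at zero.

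Now apply the chain rule to $\mathcal L(t,z(t)-w(t))$. For nonempty $\alpha$, the derivative $\partial_\alpha(z-w)(0)$ equals $z_\alpha$ if $\alpha\in\mathcal F$ and zero otherwise. This gives (1). ∎

The only terms of (1) that contain $A$ have the form $v^TAu$, with $u$ an incremental state. In these terms $Au$ is a stored right-hand side.

Consider an array of shape $n_1\times\cdots\times n_d$, and let $\rho\ge1$. Call a cut *heavy* if $\prod_{i\in\alpha}n_i>\rho$ and $\prod_{i\notin\alpha}n_i>\rho$. Call the array *$\rho$-light* if it has no heavy cut.

**Proposition 3 (Cost of a light array).** *If $Y=(G_1\otimes\cdots\otimes G_d)T$ is $\rho$-light, then $Y$ can be computed with at most $2^d\rho$ solves and $O_k(\rho^2)$ assemblies. It can also be computed from at most $2^k\rho^2$ directionally symmetric probes.*

*Proof.* An entry of $Y$ is $T(x_1,\dots,x_d)$, where $x_i$ is a row of $G_i$. Let $\mathcal F$ consist of the nonempty proper sets $\alpha$ with $\prod_{i\in\alpha}n_i\le\rho$. For each such $\alpha$, compute $z_\alpha$ for all choices of rows in the modes of $\alpha$. This takes at most $2^d\rho$ solves, and Lemma 2 gives every entry.

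Let $s$ be the first index with $n_1\cdots n_s>\rho$, or let $s=d$ if there is none. Since no chain cut is heavy,

$$n_1\cdots n_{s-1}\le\rho,\qquad n_{s+1}\cdots n_d\le\rho.\tag{2}$$

So $Y$ has at most $\rho^2$ fibers along mode $s$. In each term of (1), exactly one argument depends on $x_s$. Leaving that argument open evaluates the term on a whole fiber with at most one assembly, followed by inner products.

Each fiber is also $G_s$ applied to a probe of $T$. By polarization in the input modes, a probe is a linear combination of at most $2^k$ directionally symmetric probes. ∎

## 5 Exact recovery

For each mode $i$, draw independent standard Gaussian vectors $g_{i,1},\dots,g_{i,r}$. For a set $\alpha$ of modes, define the hyperbolic cross

$$\Lambda_\alpha=\Big\{(a_i)_{i\in\alpha}: a_i\in\{1,2,\dots\},\ \prod_{i\in\alpha}a_i\le r\Big\}.$$

Summing over all indices but one gives $|\Lambda_\alpha|\le r(1+\ln r)^{|\alpha|-1}$ for nonempty $\alpha$. The next lemma is an elementary analogue of the staircase property of generic initial ideals (Galligo, 1974).

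**Lemma 4 (A random cross separates a subspace).** *Let $W$ be a fixed space of arrays on the modes $\alpha$, with $\dim W\le r$. Almost surely, no nonzero element of $W$ is orthogonal to all the vectors $\bigotimes_{i\in\alpha}g_{i,a_i}$, $a\in\Lambda_\alpha$.*

*Proof.* We induct on $|\alpha|$, for all $r\ge1$ at once. The case $\alpha=\emptyset$ is immediate.

Otherwise choose a mode, and extend its Gaussian vectors to an infinite sequence. Let $X_j$ be the contraction of $X\in W$ with the $j$th vector. The map $X\mapsto(X_1,\dots,X_j)$ has polynomial entries, so its rank almost surely equals a constant $\phi(j)$.

Submodularity of rank, applied to the index sets $\{1,\dots,j\}$ and $\{1,\dots,j-1,j+1\}$, gives $\phi(j+1)+\phi(j-1)\le2\phi(j)$. The increments of $\phi$ are therefore nonincreasing, and

$$\phi(j)-\phi(j-1)\le\lfloor r/j\rfloor.$$

Since $\phi(j)=\dim W$ for large $j$, it follows that $\phi(r)=\dim W$.

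Hence every nonzero $X\in W$ has a first nonzero slice $X_j$, with $j\le r$. This slice belongs to

$$W_j=\{X'_j:X'\in W,\ X'_1=\cdots=X'_{j-1}=0\}.$$

The space $W_j$ has dimension at most $\lfloor r/j\rfloor$ and is independent of the vectors in the other modes. Apply the induction hypothesis to each $W_j$. Then $X_j$ has a nonzero contraction with indices whose product is at most $r/j$. ∎

**Theorem 5 (Exact recovery).** *If $T$ has rank at most $r$, then with probability one an exact Tucker tensor train for $T$ can be computed from at most*

$$(2^{k+1}-2)\,r\,(1+\ln r)^{k-1}$$

*solves.*

*Proof.* Compute $z_\alpha$ for every nonempty proper $\alpha$ and all directions indexed by $\Lambda_\alpha$. This collection contains the predecessors of its members, so it takes the stated number of solves.

Extend each list of directions by letting $g_{i,r+j}$ be the $j$th coordinate vector. Set $Y[a]=T(g_{1,a_1},\dots,g_{d,a_d})$, so that $T$ is a subarray of $Y$.

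By Lemma 1, $T$ has rank at most $r$ across every cut. A rank factorization of $T$ across a cut gives $Y=UV^T$. By Lemma 4, the rows of $U$ in $\Lambda_\alpha$ and the rows of $V$ in $\Lambda_{\alpha^c}$ almost surely form matrices of full column rank. Consequently,

$$Y[a]=Y[a_\alpha,\Lambda_{\alpha^c}]\;Y[\Lambda_\alpha,\Lambda_{\alpha^c}]^+\;Y[\Lambda_\alpha,a_{\alpha^c}],\tag{3}$$

where $+$ denotes the pseudoinverse.

Compute the entries of $Y$ in increasing order of the product $a_1\cdots a_d$. There are two cases.

- Every cut has a side $\alpha$ with $a_\alpha\in\Lambda_\alpha$. Then Lemma 2 gives $Y[a]$ from the stored variables.
- Some cut has index product greater than $r$ on both sides. For this cut, every entry on the right of (3) has a strictly smaller index product than $a$, and is already known.

Finally, put

$$F_s(j)=Y[\Lambda_{\{1,\dots,s-1\}},\,r+j,\,\Lambda_{\{s+1,\dots,d\}}],\qquad H_s=Y[\Lambda_{\{1,\dots,s\}},\Lambda_{\{s+1,\dots,d\}}].$$

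Applying (3) successively to the chain cuts gives the cross formula of Oseledets and Tyrtyshnikov (2010):

$$T[j_1,\dots,j_d]=F_1(j_1)H_1^+F_2(j_2)H_2^+\cdots H_k^+F_d(j_d).$$

T3-SVD converts this train to rank at most $r$ without error. ∎

Only entries with index product at most $P=r^2(r+\max(N,M))$ are needed, and there are at most $P(1+\ln P)^k$ of them. The dense tensor is never formed.

## 6 Constructing the approximation

Formula (3) is not suitable when the rank is only approximately $r$. We replace the cross by an oversampled sketch, and interpolation by least squares.

### 6.1 Hyperbolic cross sketches

An integer $L\ge1$ controls the tradeoff between solves and accuracy. Set

$$p=2(k+2)L,\qquad b=\big\lceil16\,(3(p+k+2))^{2k}\,r^{1/p}\big\rceil,\qquad \ell=\lceil\log_br\rceil+k+1,$$

$$\rho=b^\ell,\qquad J=(\ell+1)^k,\qquad \kappa=2^{k+3}J.$$

Since $\ell\le p+k+1$, these parameters satisfy

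$$b\ge16\,(3(\ell+1))^{2k},\qquad r\,b^{k+1}\le\rho\le r\,b^{k+2}.\tag{4}$$

Consider $s\le k$ modes of sizes $n_1,\dots,n_s$. For each mode $i$ and level $j\ge0$, define a matrix $G_{i,j}$ as follows. If $b^j<n_i$, it is a $b^j\times n_i$ matrix with independent $N(0,b^{-j})$ entries. Otherwise it is the $n_i\times n_i$ identity. These matrices are independent of one another. For a multi-index $\mathbf j$, put

$$G_{\mathbf j}=G_{1,j_1}\otimes\cdots\otimes G_{s,j_s},\qquad |\mathbf j|=j_1+\cdots+j_s.$$

Stack the $J_s\le J$ *blocks* $G_{\mathbf j}$ with $|\mathbf j|\le\ell$. Different blocks share their factors, and the analysis depends on this. A *hyperbolic cross sketch* $\Omega$ is a stack of $m$ independent copies of this matrix, divided by $\sqrt{mJ_s}$.

Every block is a modewise map with at most $\rho$ rows, and it enlarges no mode. Moreover $\mathbb E\,G_{\mathbf j}^TG_{\mathbf j}=I$, so $\mathbb E\,\Omega^T\Omega=I$.

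### 6.2 The recursive algorithm

The argument $Y$ below is a modewise image of $T$, represented by its modewise map. Each call uses fresh randomness. Steps 3–6 apply a two-sided matrix sketch (see Tropp et al., 2017), with both sketches computed only approximately.

**Algorithm 1:** $\operatorname{Approx}(Y)$.

1. If $Y$ is $\rho$-light, compute it by Proposition 3 and return it.
2. Choose a heavy cut $\alpha|\alpha^c$, taking a chain cut if possible. View $Y$ as a matrix across this cut.
3. Draw independent hyperbolic cross sketches $\Psi$ on $\alpha$ and $\Omega$ on $\alpha^c$.
4. For each block $G$ of $\Omega$, call $\operatorname{Approx}(YG^T)$. Concatenate and normalize the results to obtain $B\approx Y\Omega^T$.
5. Obtain $Z\approx\Psi Y$ in the same way.
6. Let the columns of $U$ be an orthonormal basis for the range of a best rank-$r$ approximation of $B$. Return $U(\Psi U)^+Z$.

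In each recursive call the chosen cut is no longer heavy. No other cut becomes heavy, because no mode grows. The recursion therefore has depth at most $h$ and at most $(2mJ)^h$ leaves. Its structure depends only on array sizes, so all directions can be drawn before the first solve.

## 7 Error bounds

We first show that a hyperbolic cross sketch is stably injective on any fixed $r$-dimensional space (Lemma 6). We then propagate errors through the recursion (Lemma 7), and combine this with Proposition 3 to obtain the main theorem. The dependence of the constants on $k$ is poor, and we do not optimize it.

### 7.1 Stability of the sketch

In the terminology of Camaño et al. (2025), the next lemma says that $\Omega$ is an oblivious subspace injection.

**Lemma 6 (Stable injectivity).** *Fix a subspace of dimension at most $r$. With probability at least $1-re^{-m/16}$, every $x$ in it satisfies $\|x\|\le\kappa\|\Omega x\|$.*

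*Proof.* The first two parts concern one of the $m$ copies.

**Part 1: a signed approximation of the identity.** Put $S_{i,j}=G_{i,j}^TG_{i,j}$ and $S_{i,-1}=0$. Define

$$\Delta_{\mathbf j}=\bigotimes_{i=1}^s(S_{i,j_i}-S_{i,j_i-1}),\qquad \widehat I=\sum_{|\mathbf j|\le\ell}\Delta_{\mathbf j}.$$

Only finitely many $\Delta_{\mathbf j}$ are nonzero, and their sum telescopes to $I$. Expanding the differences gives

$$\widehat I=\sum_{|\mathbf j|\le\ell}c_{\mathbf j}\,G_{\mathbf j}^TG_{\mathbf j},\qquad |c_{\mathbf j}|\le2^k.\tag{5}$$

For a fixed matrix $X$, the variance formula for Gaussian quadratic forms gives

$$\mathbb E\langle S_{i,j}-I,X\rangle^2\le2b^{-j}\|X\|^2.$$

Such bounds multiply over independent Kronecker factors, because the second-moment operators form a Kronecker product.

Now fix unit vectors $w,x$. Consider a Kronecker product with factors $S_{i,j}-I$ in some modes and identities in the rest. Its bilinear form at $(w,x)$ is the inner product of the nonidentity factors with the contraction of $w$ and $x$ over the identity modes. That contraction has norm at most one. The root mean square of the form is thus at most the product of the numbers $\sqrt2\,b^{-j/2}$ over the nonidentity modes.

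Each factor of $\Delta_{\mathbf j}$ equals $(S_{i,j_i}-I)-(S_{i,j_i-1}-I)$ if $j_i\ge1$, and $I+(S_{i,0}-I)$ if $j_i=0$. The triangle inequality gives

$$\big(\mathbb E\langle w,\Delta_{\mathbf j}x\rangle^2\big)^{1/2}\le\prod_{i=1}^s3b^{(1-j_i)/2}\le3^kb^{(k-|\mathbf j|)/2}.$$

For $a\ge1$, at most $(\ell+1)^k2^{ak}$ multi-indices satisfy $|\mathbf j|=\ell+a$. Also $b\ge4^{k+1}$, so $\sum_{a\ge1}2^{ak}b^{-a/2}\le1$. Summing over $|\mathbf j|>\ell$ and using (4), we obtain

$$\mathbb E\langle w,(I-\widehat I)x\rangle^2\le(3(\ell+1))^{2k}\,b^{k-\ell}\le\frac1{16r}.\tag{6}$$

**Part 2: a bounded minorant.** Let the columns of $W$ be an orthonormal basis of the subspace. Set

$$F=W^T(I-\widehat I)W,\qquad \Gamma=\frac1{J_s}\sum_{|\mathbf j|\le\ell}W^TG_{\mathbf j}^TG_{\mathbf j}W,\qquad \lambda=(2^{k+2}J)^2.$$

Then $F$ is symmetric and $\mathbb E\Gamma=I$. Fix a unit vector $\xi$. Summing (6) over the columns of $W$ gives $\mathbb E\|F\xi\|^2\le1/16$.

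Let $y=(I+\lambda\Gamma)^{-1}\xi$. Then $\|y\|\le1$ and $y^T\Gamma y\le1/\lambda$. By (5) and Cauchy–Schwarz,

$$\begin{aligned}\xi^Ty&=\xi^TW^T\widehat IWy+\xi^TFy\\&\le2^kJ\,(\xi^T\Gamma\xi)^{1/2}(y^T\Gamma y)^{1/2}+\|F\xi\|\\&\le\tfrac14(\xi^T\Gamma\xi)^{1/2}+\|F\xi\|.\end{aligned}$$

The expectation of the right side is at most $1/2$. Hence $X=I-(I+\lambda\Gamma)^{-1}$ satisfies

$$0\preceq X\preceq I,\qquad X\preceq\lambda\Gamma,\qquad \mathbb EX\succeq I/2.$$

**Part 3: averaging.** The matrix $W^T\Omega^T\Omega W$ is the average of $m$ independent copies of $\Gamma$. Apply the matrix Chernoff bound to the corresponding copies of $X$. With the stated probability,

$$W^T\Omega^T\Omega W\succeq\frac{I}{4\lambda}=\kappa^{-2}I.\qquad∎$$

### 7.2 Propagation of errors

In a call that is not a leaf, write $Y=Y_r+E$, where $Y_r$ is a best rank-$r$ approximation across the chosen cut. Say that the call *succeeds* if all three of the following hold:

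- the conclusion of Lemma 6 holds for $\Omega$ on the row space of $Y_r$;
- it holds for $\Psi$ on the range of $U$;
- all recursive calls succeed.

Leaves always succeed. The matrix $U$ is independent of $\Psi$, so Lemma 6 applies to both sketches. A union bound over the recursion tree gives

$$\mathbb P(\text{failure})\le2r\,(2mJ)^h\,e^{-m/16}.\tag{7}$$

**Lemma 7 (Error of the recursion).** *If $Y$ is fixed and has at most $j$ heavy cuts, then*

$$\mathbb E\big[\|\operatorname{Approx}(Y)-Y\|^2\,\mathbf 1_{\mathrm{success}}\big]\le K_j^2\,\tau(Y)^2,\qquad K_j=(3\kappa^2)^j-1.$$

*Proof.* Light arrays are computed exactly, which covers $j=0$. Assume the claim for $j-1$, and let $Y$ have a heavy cut. Write $\tau=\tau(Y)$ and $K=K_{j-1}$, and set

$$\eta_1=\|B-Y\Omega^T\|,\qquad \eta_2=\|Z-\Psi Y\|.$$

Condition on a block, apply the induction hypothesis, and then apply Lemma 1. Because of the normalization, $\eta_1^2$ and $\eta_2^2$ are averages of squared block errors. So each $\eta_i$, multiplied by the indicator that its recursive calls succeed, has root mean square at most $K\tau$.

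Let $\mathcal E$ be the event that $\Omega$ satisfies its injectivity condition and the calls in Step 4 succeed. Put $\Pi=I-UU^T$ and $H=\Pi Y$. Since $Y_r\Omega^T$ has rank at most $r$,

$$\|\Pi B\|\le\|B-Y_r\Omega^T\|\le\eta_1+\|E\Omega^T\|.$$

It follows that $\|\Pi Y_r\Omega^T\|\le2(\eta_1+\|E\Omega^T\|)$. The rows of $\Pi Y_r$ lie in the row space of $Y_r$. Hence, on $\mathcal E$,

$$\|H\|\le\|E\|+2\kappa\,(\eta_1+\|E\Omega^T\|).$$

Since $\mathbb E\|E\Omega^T\|^2=\|E\|^2\le\tau^2$, we get

$$\big(\mathbb E\|H\|^2\mathbf 1_{\mathcal E}\big)^{1/2}\le\big(1+2\kappa(K+1)\big)\tau.\tag{8}$$

The pair $(H,\mathcal E)$ is independent of $\Psi$, so (8) also holds with $\Psi H$ in place of $H$.

On success, $\Psi U$ has full column rank and its pseudoinverse has operator norm at most $\kappa$. Then

$$U(\Psi U)^+Z-Y=-H+U(\Psi U)^+\big(\Psi H+Z-\Psi Y\big).$$

The root mean square of this error, restricted to success, is at most

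$$\big[(1+\kappa)(1+2\kappa(K+1))+\kappa K\big]\tau\le\big[3\kappa^2(K+1)-1\big]\tau=K_j\tau,$$

where we used $\kappa\ge16$. ∎

### 7.3 Main theorem

**Theorem 8 (Quasi-optimal approximation from nearly linearly many solves).** *For every $k\ge1$ and $\delta\in(0,1)$ there is a constant $c=c(k,\delta)$ with the following property. Let $r,L\ge1$ be integers, and set*

$$K=(2L)^c,\qquad n=K\,r^{1+1/L}.$$

*For every map $f$ as in Section 2, Algorithm 1 followed by T3-SVD returns a Tucker tensor train $\widehat T$ of rank at most $r$ such that*

$$\|D^kf(0)-\widehat T\|\le K\,e_r\big(D^kf(0)\big)$$

*with probability at least $1-\delta$. It uses at most $n$ solves, $n^2$ assemblies, and $(N+M+N_u)\,n^{O(1)}$ further operations, where the exponent is absolute.*

*Alternatively, the same output can be computed from at most $n^2$ directionally symmetric probes and $(N+M)\,n^{O(1)}$ operations.*

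*Proof.* Below, $c_1,c_2,\dots$ depend only on $k$ and $\delta$. The definitions and (4) give

$$J\le\kappa\le(2L)^{c_1},\qquad \rho\le(2L)^{c_1}\,r^{1+1/(2L)}.$$

Choose the smallest $m\ge1$ for which the bound in (7) is at most $\delta/2$. Then $m\le c_2\ln(2Lr)$. Since $\ln(2Lr)\le4Lh\,r^{1/(2Lh)}$, the number of leaves is at most

$$(2mJ)^h\le(2L)^{c_3}\,r^{1/(2L)}.$$

Proposition 3 now gives the counts of solves, assemblies, and probes. The remaining operations are counted in Appendix A.

Let $\widetilde T=\operatorname{Approx}(T)$. By Lemmas 1 and 7, Markov's inequality, and (7), with probability at least $1-\delta$,

$$\|T-\widetilde T\|\le\sqrt{2h/\delta}\;(3\kappa^2)^h\,e_r(T)\le(2L)^{c_4}\,e_r(T).$$

Let $\widehat T_{r_0}$ be the rounding of $\widetilde T$ to a rank $r_0\le r$. Since $e_{r_0}(\widetilde T)\le e_{r_0}(T)+\|T-\widetilde T\|$,

$$\|T-\widehat T_{r_0}\|\le\sqrt{2k+1}\;e_{r_0}(T)+\big(1+\sqrt{2k+1}\big)(2L)^{c_4}\,e_r(T).\tag{9}$$

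Take $r_0=r$ and choose $c$ large enough. ∎

**Corollary 9 (Cost of a T4S model).** *Fix $k$ and $\varepsilon>0$. After one nonlinear solve, $O(r^{1+\varepsilon})$ linearized solves suffice to construct trains $T_1,\dots,T_k$ of rank at most $r$ such that, with probability at least $9/10$,*

$$\|D^jf(0)-T_j\|\le O(1)\cdot e_r\big(D^jf(0)\big),\qquad j=1,\dots,k.$$

*The constants depend only on $k$ and $\varepsilon$. With $r\operatorname{polylog}r$ solves, the same holds with a factor $\operatorname{polylog}r$.*

*Proof.* Apply Theorem 8 at each order with $\delta=1/(10k)$. Take $L=\lceil1/\varepsilon\rceil$ for the first claim and $L=\lceil\log_2(2r)\rceil$ for the second. ∎

Inequality (9) also relates the method to dense T3-SVD. At every rank $r_0$ for which $e_{r_0}(T)$ is well above $Ke_r(T)$, the computed train essentially satisfies the error bound of the dense algorithm.

## 8 Lower bounds

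An algorithm with any finite quasi-optimality factor must recover tensors of rank at most $r$ exactly. It is therefore enough to bound the cost of exact recovery.

**Theorem 10 (Optimality of the exponents).** *Consider a randomized adaptive algorithm that, for every $f$ whose $k$th derivative has rank at most $r$, recovers that derivative with positive probability.*

1. *If it uses solves and any number of assemblies, it needs at least $r$ solves in the worst case.*
2. *If $k\ge2$, $r\ge3$, and it uses only probes, symmetric or not, it needs at least $(r-2)^2/8$ probes in the worst case.*

*Proof.* Suppose an unknown vector is standard Gaussian in $\mathbb R^P$, and fix the algorithm's random choices. After fewer than $P$ adaptively chosen linear measurements, the conditional law of the unknown is a nondegenerate Gaussian on an affine space of positive dimension. The algorithm then recovers it with probability zero. By Fubini's theorem, some instance has success probability zero. We apply this to two families, both with $\theta_0=0$ and $C=I$.

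For the first claim, let $Z\in\mathbb R^{r\times r}$ be unknown, and set

$$R(\theta,u)=\big(u_1-(\theta_1^k,\dots,\theta_r^k),\ u_2-Zu_1\big),\qquad Q(\theta,u)=u_2.$$

Then $T=k!\sum_i\mathbf e_i^{\otimes k}\otimes Z\mathbf e_i$, where the $\mathbf e_i$ are coordinate vectors. This tensor has rank at most $r$ and determines $Z$. Assemblies do not depend on $Z$. A solve reveals one product with $Z$ or $Z^T$, which is $r$ linear measurements of $r^2$ unknowns.

For the second claim, let $s=\lfloor(r-1)/2\rfloor$. Let $Z:\mathbb R^s\times\mathbb R^s\to\mathbb R^s$ be an unknown symmetric bilinear map, and set

$$f(x_0,x)=x_0^{k-2}Z(x,x).$$

This map arises from a state equation of the same form, with $u_1=x_0^{k-2}\,x\otimes x$.

The rank across the $j$th chain cut is the dimension of the span of the $j$th partial derivatives of $f$. The derivatives with zero, one, and two differentiations in $x$ span spaces of dimensions at most $1$, $s$, and $s$, and the others vanish. The Tucker ranks are at most $s+1$. So $T$ has rank at most $2s+1\le r$.

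There are $s^2(s+1)/2$ unknowns, and a probe gives at most $s+1$ linear measurements. At least $s^2/2\ge(r-2)^2/8$ probes are needed. ∎

The second argument also applies when the algorithm may evaluate $f$, or probe any of its derivatives, at arbitrary points.

## 9 Conclusion

For each fixed order $k\ge2$, we have determined the exponent of $r$ in the cost of quasi-optimal Tucker tensor train approximation under two kinds of access. It is two when only probes are available. It is one, counted in linearized solves, when the incremental variables can be reused. Measured in solves, a Taylor surrogate of any fixed order therefore scales almost like a low-rank linearization.

The results have limitations. The constants in Theorem 8 grow rapidly with $k$, and we have not tested the method numerically. Assemblies remain nearly quadratic in $r$, so the saving matters when solves dominate the cost. The error is measured in the Hilbert–Schmidt norm, which does not give a dimension-free bound on prediction error at a repeated white-noise input. The probe guarantee uses correlated directions, and it is not a convergence theorem for Riemannian fitting from independent probes.

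Two questions remain open. One is whether a constant approximation factor is possible with $O_k(r)$ solves. The other is the best dependence on the derivative order.

## Appendix A: Operation count

We complete the proof of Theorem 8. After enlarging $c$, we may assume that $mJ\rho\le n$, and that $\rho$ times the number of calls is at most $n$.

**Leaves.** Consider the mode $s$ in (2). If $n_s\le\rho$, the leaf has at most $\rho^3$ entries. Each needs $O_k(1)$ inner products of length at most $N+M+N_u$. If $n_s>\rho$, every map applied to that mode was an identity, and the assemblies give the fibers directly. In the probe version, no state vectors occur.

**Calls with no heavy chain cut.** Inequality (2) used only chain cuts. These arrays and their descendants therefore have at most $\rho^2\max(N,M)$ entries, and we store them densely. The matrix $B$ has at most $n$ columns, and $Z$ has at most $n$ rows. Each such call takes $(N+M)n^{O(1)}$ operations. Its output has tensor train ranks at most $\rho$, because of its shape.

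**The remaining calls.** These split along a chain cut, and we store their outputs as tensor trains. The output has the form $BXZ$, where $X$ has at most $n$ rows and columns. The matrix $X$ is computed from $B^TB$ and $\Psi B$, both of which are obtained by tensor train contractions.

Across any chain cut, the rank of $BXZ$ is at most the sum of the corresponding ranks of the blocks of $B$ and $Z$. By induction, all these ranks are at most $\rho$ times the number of leaves, and hence at most $n$. Each call, and the final T3-SVD, therefore takes $(N+M)n^{O(1)}$ operations. ∎
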